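\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\FBO}{\mathcal F_{\rm BO}}

\begin{document}
\title{Order-Sharp Residual Bounds for Local Minimizers\\ in Binary Orthogonal Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lv and Xiao gave an exact penalty model for binary orthogonal optimization, in which a multiple of the residual $\|X^\top X-nI_r\|_F$ is added to the objective over the box $[-1,1]^{n\times r}$. Rounding is certified once this residual is below $1$. We determine how large it can be at a local minimizer. If the objective has a Lipschitz gradient and the penalty parameter exceeds an explicit threshold, every local minimizer has residual at most $2r\min\{r,\sqrt n\}$. Conversely, let $4\mid n$ and let $r$ and $n/r$ exceed an absolute constant. Then, for every smooth objective and all sufficiently large penalty parameters, some local minimizer has a residual of this order, both before and after sign rounding. For $n\le r^2$, this is the order of the residual of a random sign matrix. On suitable projection instances, the fixed-step smoothing method of Lv and Xiao, run with a small initial penalty and tolerance, is trapped at this level from every starting point. Finally, when the residual alone is minimized, down-weighting its diagonal reduces the worst case to $O(r^{3/2})$, and in the same range of dimensions no weight gives a better order.
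\end{abstract}

\section{Introduction}

Sign matrices with orthogonal columns are used as hash codes, sensing matrices, and experimental designs. For $1\le r\le n$ and a continuously differentiable function $f$, binary orthogonal optimization minimizes $f$ over
\[
 \FBO(n,r):=\{X\in\{-1,1\}^{n\times r}:X^\top X=nI_r\}.
\]
Lv and Xiao \cite{LX} replace this problem by the continuous model
\begin{equation}\label{eq:model}
 \min_{X\in\Omega}P_\mu(X):=f(X)+\mu F(X),\qquad
 \Omega:=[-1,1]^{n\times r},\quad F(X):=\|X^\top X-nI_r\|_F .
\end{equation}
They prove that $\sign(X)$ is feasible whenever $F(X)<1$, and that the two problems have the same global minimizers when the feasible set is nonempty and $\mu$ is large. Their smoothing penalty method, SPBO, has stationary accumulation points, with no bound on the residual. The only obstruction they exhibit is the stationary point $X=0$, which is a local maximizer of $F$.

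It is natural to hope that a method which escapes such points would reach the certificate $F<1$. We show that this is false, and we find the order of the best residual guarantee that local optimality can give. Two instances of our constructions illustrate the situation.

\begin{example}[Hadamard matrix design]
For $n=r=20\cdot2^k$ with $k\ge0$, Hadamard matrices of order $n$ exist. Nevertheless, $F$ has a strict local minimizer on $\Omega$ with $F=n^{3/2}/5$. A uniformly random $n\times r$ sign matrix has $\mathbb E F^2=nr(r-1)$, so this local minimizer improves on a random guess only by a factor of about five.
\end{example}

\begin{example}[Tall code matrices]
For $(n,r)=(28,9)$ the feasible set is nonempty, but $F$ has a strict local minimizer at which every two distinct columns have inner product $-2$. It is the first member of a family with $F\sim r^2/2$.
\end{example}

\subsection{Related work}

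The closest work is \cite{LX}. An earlier model \cite{XQP} keeps orthogonality exact and penalizes violations of the box, so it has different local minimizers. We know of no previous bound on the residual at local minimizers of \eqref{eq:model}.

For related quartic functions, the landscape depends on the constraint set. The frame potential has no spurious local minimizers over a product of spheres \cite{BenF}, whereas nonnegativity constraints can create them in low-rank factorization \cite{Zhang}. These results concern existence under other constraints, while our question is the worst value over the box.

Several of our tools come from elsewhere. We count fractional entries by the kernel argument of Beck and Fiala \cite{BeckF}. Placing Hadamard matrices along the blocks of a Steiner system is familiar from equiangular tight frames \cite{FMT}, and our weighing matrix is a product of the weaving type \cite{Craigen}. We also use the existence of partial Hadamard matrices \cite{dLG,GS,dLL}. Young \cite{Young} recently strengthened this existence result, and he too corrects a Gram matrix with Kronecker products of partial Hadamard matrices of different lengths.

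\subsection{Contributions}

\begin{enumerate}
\item[i] If $\nabla f$ is Lipschitz and $\mu$ exceeds an explicit threshold, every local minimizer of \eqref{eq:model} satisfies $F\le2r\min\{r,\sqrt n\}$ (Theorem~\ref{thm:upper}). In particular, the residual is bounded independently of $n$.

\item[ii] This order is attained by a strict local minimizer of $F$ for \emph{all} pairs $(n,r)$ with $4\mid n$, $r\ge K$, and $n\ge Kr$, where $K$ is an absolute constant (Theorem~\ref{thm:lower}). It is also attained for infinitely many square formats (Theorem~\ref{thm:square}). For $f=0$ and $r\to\infty$, the best constant in front of $r\min\{r,\sqrt n\}$ lies between $2^{-1/2}$ and $2^{-1/4}$. These local minimizers persist for every $f$ as $\mu\to\infty$. They also yield projection instances on which fixed-step SPBO, with a small initial penalty and tolerance, fails from every starting point (Theorem~\ref{thm:spbo}).

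\item[iii] For $f=0$, giving weight at most $r^{-1/2}$ to the squared diagonal residual guarantees $F\le\sqrt5\,r^{3/2}$ at every local minimizer. In the range of dimensions in ii, no positive weight improves this order (Theorem~\ref{thm:weight}).
\end{enumerate}

\subsection{Organization}

Section~2 fixes notation and gives two auxiliary lemmas. The upper bounds are proved in Section~3 and the lower bounds in Section~4. Section~5 treats SPBO and reweighted penalties, and Section~6 lists what remains open. One proof is deferred to the appendix.

\section{Preliminaries}

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_{\max}$ for the entrywise maximum norm, $X_{\cdot j}$ for the $j$th column of $X$, and $J_b$ for the $b\times b$ all-ones matrix. Local minimizers are always taken over the box. An entry is \emph{fractional} if it lies in $(-1,1)$. The space of matrices supported on the zero entries of $X$ is denoted by $\mathcal Z(X)$. Define
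\[
 C(X):=X^\top X-nI_r,\qquad a_j(X):=-C(X)_{jj}=\sum_i(1-X_{ij}^2),\qquad A(X):=\sum_ja_j(X),
\]
and let $W(X)$ be the off-diagonal part of $C(X)$. We omit the argument $X$ when it is clear. For $\lambda>0$, set
\[
 F_\lambda:=\bigl(\|W\|^2+\lambda\|a\|^2\bigr)^{1/2},\qquad V_\lambda:=W-\lambda\Diag(a).
\]
Then $F_1=F$, $V_1=C$, and $\nabla(F_\lambda^2)=4XV_\lambda$.

Our examples are verified with the following form of the second-order sufficient conditions.

\begin{lemma}\label{lem:sufficient}
Let $X\in\{-1,0,1\}^{n\times r}$ and $V=V_\lambda(X)$. Suppose that
\begin{align}
 &\sign(XV)=-X,\label{eq:first}\\
 &Q(D):=\langle V,D^\top D\rangle+\tfrac12\|X^\top D+D^\top X\|^2>0
 \qquad\forall D\in\mathcal Z(X)\setminus\{0\}.\label{eq:second}
\end{align}
Then $X$ is a strict local minimizer of $F_\lambda$. So is $[X,B]$, for any $B\in\FBO(n,t)$ with $X^\top B=0$.
\end{lemma}

\begin{proof}
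Let $X+D\in\Omega$ and write $D=D_0+D_1$ with $D_0\in\mathcal Z(X)$ and $D_1\perp\mathcal Z(X)$. The entries of $D_1$ point into the box, so \eqref{eq:first} gives $\langle XV,D\rangle\ge c\|D_1\|$ for some $c>0$. By \eqref{eq:second}, we may also assume $Q(D_0)\ge c\|D_0\|^2$. Since $X^\top D_0$ has zero diagonal,
\[
 F_\lambda(X+D)^2-F_\lambda(X)^2=4\langle XV,D\rangle+2Q(D_0)+O\bigl(\|D_1\|\|D\|+\|D\|^3\bigr).
\]
This is positive for small $D\ne0$. For the last claim, note that $F_\lambda([X',B'])^2\ge F_\lambda(X')^2+F_\lambda(B')^2$, with equality at $[X,B]$. The zeros of $F_\lambda$ in the box are sign matrices, so $B$ is an isolated zero.
\end{proof}

Condition \eqref{eq:first} holds, in particular, if every row of $X$ is an eigenvector of $V$ with a negative eigenvalue.

For $4\mid N$ there are at least $N/2-o(N)$ pairwise orthogonal sign vectors of length $N$; see \cite[Theorem~A]{dLL}, which combines \cite{dLG} and \cite{GS}. Hence there is an absolute integer constant $K_0$ such that
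\begin{equation}\label{eq:partial}
 \FBO(N,t)\ne\emptyset\qquad\text{whenever }4\mid N\text{ and }N\ge K_0t .
\end{equation}
This allows us to prescribe block-diagonal Gram matrices.

\begin{lemma}\label{lem:completion}
Let $G$ be a symmetric $\kappa\times\kappa$ matrix with zero diagonal and entries in $4\mathbb Z$, and let $h\ge1$. If $4\mid m$ and $m\ge\kappa^2(4K_0\kappa h+\|G\|_{\max})$, then some $m\times\kappa h$ sign matrix has Gram matrix $mI+I_h\otimes G$.
\end{lemma}

\begin{proof}
Put $N=4K_0\kappa h$ and index the columns by pairs $(v,\alpha)$ with $v\le h$ and $\alpha\le\kappa$. For each $\alpha<\beta$ with $\sigma:=\sign(G_{\alpha\beta})\ne0$, take one matrix from $\FBO(N+|G_{\alpha\beta}|,\kappa h)$ and one from $\FBO(N,\kappa h)$. For every $v$, overwrite column $(v,\beta)$ by $\sigma$ times column $(v,\alpha)$ in the first matrix, and by $-\sigma$ times that column in the second. Together, the two matrices contribute $G_{\alpha\beta}$ to the inner product of these columns and zero to all other off-diagonal Gram entries. Stacking all the pairs uses at most $m-N$ rows. Fill the remaining rows using \eqref{eq:partial}.
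\end{proof}

\section{Residual Bounds at Local Minimizers}

Let $L_f$ and $L_{\nabla f}$ be Lipschitz constants of $f$ and $\nabla f$ on $\Omega$, and put $\eta:=L_f\sqrt{r/n}/\mu$. We first show that stationarity bounds the whole residual by its trace.

\begin{lemma}\label{lem:trace}
Let $X$ be a stationary point of \eqref{eq:model} with $F(X)>0$. Then
\[
 (1-\eta)F\le A\qquad\text{and}\qquad F^2\le nA+\eta nF .
\]
\end{lemma}

\begin{proof}
Put $G=\nabla f(X)$ and $R=XC+\frac F{2\mu}G$, a positive multiple of $\nabla P_\mu(X)$. Stationarity over the box means that $X_{ij}R_{ij}=-|R_{ij}|$ for all $i,j$. Therefore
\begin{equation}\label{eq:dominance}
 |(X^\top R)_{kj}|\le\sum_i|R_{ij}|=-(X^\top R)_{jj}\qquad\forall j,k .
\end{equation}
Let $M=X^\top XC=nC+C^2$. In column $j$, the entries of $M$ and $X^\top R$ differ by at most $\frac F{2\mu}\|G_{\cdot j}\|_1$. Thus
\[
 |M_{kj}|\le s_j:=-M_{jj}+\tfrac F\mu\|G_{\cdot j}\|_1 .
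\]
Since $M$ is symmetric, $M_{kj}^2\le s_js_k$. Using $\sum_j\|G_{\cdot j}\|_1\le\sqrt{nr}\,L_f=\eta\mu n$, we obtain
\[
 \|M\|\le\sum_js_j\le nA-F^2+\eta nF .
\]
The first claim follows from $\|M\|\ge nF-\|C^2\|\ge nF-F^2$, and the second from $\|M\|\ge0$.
\end{proof}

The trace is in turn controlled by a second-order condition.

\begin{lemma}\label{lem:kernel}
Let $X$ be a local minimizer of $P_\mu$ with $F(X)>0$. If column $j$ has more than $r$ fractional entries, then $a_j\le L_{\nabla f}F/(2\mu)$. At a local minimizer of $F_\lambda$, every column has at most $r$ fractional entries.
\end{lemma}

\begin{proof}
If column $j$ has more than $r$ fractional entries, some unit vector $d$ supported on them satisfies $X^\top d=0$. Put $D=de_j^\top$. For small $t$, we have $X\pm tD\in\Omega$ and $C(X\pm tD)=C(X)+t^2e_je_j^\top$. Hence
\[
 0\le\tfrac12\bigl[P_\mu(X+tD)+P_\mu(X-tD)\bigr]-P_\mu(X)
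 \le\Bigl(\frac{L_{\nabla f}}2-\frac{\mu a_j}F\Bigr)t^2+O(t^4).
\]
The same move decreases $a_j>0$ and fixes all other entries of $C$, so it strictly decreases $F_\lambda$.
\end{proof}

\begin{theorem}\label{thm:upper}
If $\mu>L_f\sqrt{r/n}+rL_{\nabla f}/2$, then every local minimizer $X$ of \eqref{eq:model} satisfies
\[
 F(X)\le\frac{r\min\{r,\sqrt n\}}{1-\eta}.
\]
Moreover, $F(\widehat X)\le F(X)+2r^2$ for every sign matrix $\widehat X$ with $\widehat X_{ij}X_{ij}\ge0$ for all $i,j$.
\end{theorem}

\begin{proof}
We may assume $F>0$. Suppose that the largest $a_j$ exceeds $r$. Its column then has more than $r$ fractional entries, so Lemmas~\ref{lem:trace} and~\ref{lem:kernel} give
\[
 (1-\eta)F\le A\le ra_j\le rL_{\nabla f}F/(2\mu).
\]
This contradicts the choice of $\mu$. Hence $a_j\le r$ for all $j$, and $A\le r^2$. Lemma~\ref{lem:trace} now yields $F\le r^2/(1-\eta)$ and $F^2\le nr^2/(1-\eta)$.

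As in \cite{LX}, the inequality $1-|t|\le1-t^2$ gives $\|\widehat X_{\cdot j}-X_{\cdot j}\|_1\le a_j\le r$. Rounding therefore changes each off-diagonal entry of $C$ by at most $2r$, and it sets the diagonal to zero.
\end{proof}

The factor $1/(1-\eta)$ is at most $2$ if also $\mu\ge2L_f\sqrt{r/n}$. For $f=0$, varying all columns at once improves the asymptotic constant.

\begin{proposition}\label{prop:refined}
Every local minimizer of $F$ satisfies $F\le2^{-1/4}(r+2)\min\{r,\sqrt n\}$.
\end{proposition}

\begin{proof}
Let $m_j$ be the number of fractional entries in column $j$, so that $a_j\le m_j\le r$. On the space of matrices supported on the fractional entries, consider the quadratic form $q(D)=\langle C,D^\top D\rangle$. Its trace is $-\sum_jm_ja_j$. The second-order necessary condition for $F^2$ reads
\[
 q(D)\ge-\tfrac12\|X^\top D+D^\top X\|^2 .
\]
In particular, $q$ is nonnegative on a subspace of codimension at most $r(r+1)/2$, so it has at most that many negative eigenvalues.

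The form $q$ does not couple different rows. It therefore has an orthonormal eigenbasis in which each element is supported on a single row. If $d$ is such an element and $x$ is the corresponding row of $X$, its eigenvalue is at least $-\|x\|^2-\langle x,d\rangle^2\ge-r-\langle x,d\rangle^2$. Over the whole basis, the terms $\langle x,d\rangle^2$ add up to the sum of squares of the fractional entries, which is at most $r^2$. Consequently,
\[
 \frac{A^2}r\le\sum_ja_j^2\le\sum_jm_ja_j\le\frac{r^2(r+1)}2+r^2 .
\]
Thus $A\le r(r+2)/\sqrt2$. By Lemma~\ref{lem:trace}, $F\le\min\{A,\sqrt{nA}\}$.
\end{proof}

\section{Infeasible Local Minimizers of Maximal Order}

By Lemma~\ref{lem:trace}, a local minimizer of maximal order must have about $r^2$ fractional entries. We take these entries to be zeros. The main task is to arrange that $D\mapsto X^\top D+D^\top X$ is well conditioned on $\mathcal Z(X)$, although the dimension of this space is then comparable to that of the target.

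\subsection{Steiner triple systems}

A Steiner triple system on $r$ points is a family of triples that covers each pair exactly once. By Kirkman's theorem, one exists whenever $r\equiv1,3\pmod 6$ \cite{CR}.

\begin{proposition}\label{prop:steiner}
Let $\rho\ge4$ be the order of a Hadamard matrix, with $\rho\not\equiv2\pmod3$. For $r=2\rho+1$ and $n=\rho(2\rho-1)$, the function $F$ has a strict local minimizer $X$ with
\[
 C(X)=-I_r-(\rho-2)J_r,\qquad F(X)>\tfrac12r(r-5).
\]
\end{proposition}

\begin{proof}
Take a Steiner triple system on $\{1,\dots,r\}$ and let $\ell_{jk}$ be the triple containing $j$ and $k$. Let $H$ be a Hadamard matrix of order $\rho$ whose first row is all ones. For each $j$, number the $\rho$ triples through $j$ by a bijection $c_j$ onto $\{1,\dots,\rho\}$. The matrix $X$ has one all-ones row and, for $1\le j\le r$ and $2\le u\le\rho$, the row
\[
 X_{(j,u),j}=0,\qquad X_{(j,u),k}=H_{u,c_j(\ell_{jk})}\quad(k\ne j).
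\]
There are $r(\rho-1)+1=n$ rows, and each column has $\rho-1$ zeros.

Fix $k\ne k'$ and $j\notin\{k,k'\}$. The rows $(j,u)$ together contribute $\rho-1$ to $C_{kk'}$ if $\{j,k,k'\}$ is a triple, and $-1$ otherwise. Hence $C_{kk'}=1+(\rho-1)-(r-3)=2-\rho$, which gives the stated form of $C$. Each row $(j,u)$ sums to zero, so it is an eigenvector of $C$ with eigenvalue $-1$. The all-ones row has eigenvalue $-1-(\rho-2)r$. This proves \eqref{eq:first} and the bound on $F$.

Let $D\in\mathcal Z(X)$. For a triple $\ell\ni j$, put $v_{j\ell}=\sum_{u\ge2}H_{u,c_j(\ell)}D_{(j,u),j}$. Then $(X^\top D)_{kj}=v_{j\ell_{jk}}$ for $k\ne j$, and $\sum_{j,\ell}v_{j\ell}^2=\rho\|D\|^2$. On each triple, use
\[
 (x+y)^2+(y+z)^2+(z+x)^2=(x+y+z)^2+x^2+y^2+z^2 .
\]
This gives $\frac12\|X^\top D+D^\top X\|^2\ge\rho\|D\|^2$. Since $D^\top D$ is diagonal, $\langle C,D^\top D\rangle=-(\rho-1)\|D\|^2$. Thus $Q(D)\ge\|D\|^2$, and Lemma~\ref{lem:sufficient} applies.
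\end{proof}

Along $\rho=4^k$ we have $F\sim r\sqrt{n/2}$ and $\sqrt n<r$. The constant $2^{-1/4}$ in Proposition~\ref{prop:refined} therefore cannot be replaced by anything below $2^{-1/2}$.

\subsection{Weighing matrices and the square case}

When $n$ is much smaller than $r^2$, rows must contain many zeros. We build such matrices from one block of order ten. Let $\Sigma$ be the cyclic shift matrix of order five, and set
\[
 T=\begin{pmatrix}\Sigma&\Sigma^2\\-\Sigma^3&\Sigma^4\end{pmatrix},\qquad
 U=\begin{pmatrix}I_5&I_5\\I_5&-I_5\end{pmatrix},\qquad S=UTU .
\]
Since $T^\top T=U^2=2I$, we have $S^\top S=8I$. Each $5\times5$ block of $S$ has the form $\pm\Sigma\pm\Sigma^2\pm\Sigma^3\pm\Sigma^4$. Hence $S$ has entries in $\{-1,0,1\}$, with two zeros in each row and column, and $\mathcal E:=\mathcal Z(S)$ consists of the matrices whose four blocks are diagonal. Let $S^+$ be obtained from $S$ by replacing its zeros by ones.

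\begin{lemma}\label{lem:block}
For $S'\in\{S,S^+\}$ and $E,E'\in\mathcal E$,
\[
 \|S'^\top E+E'^\top S'\|^2\ge4\bigl(\|E\|^2+\|E'\|^2\bigr).
\]
\end{lemma}

\begin{proof}
The space $\mathcal E$ is closed under products and transposition, and it contains $U$ and $S^+-S$. The matrix $S^\top E+E'^\top S$ is orthogonal to $\mathcal E$, and replacing $S$ by $S^+$ adds an element of $\mathcal E$. It thus suffices to treat $S'=S$.

Put $G=UEU$ and $G'=UE'U$, which lie in $\mathcal E$. Since $U/\sqrt2$ is orthogonal, $\|S^\top E+E'^\top S\|=\|T^\top G+G'^\top T\|$. The two diagonal blocks of the last matrix are
\[
 \Sigma^4G_{11}-\Sigma^2G_{21}+G'_{11}\Sigma-G'_{21}\Sigma^3
 \quad\text{and}\quad
 \Sigma^3G_{12}+\Sigma G_{22}+G'_{12}\Sigma^2+G'_{22}\Sigma^4 .
\]
In each sum, the four terms have disjoint supports. The squared norm is therefore at least $\|G\|^2+\|G'\|^2=4(\|E\|^2+\|E'\|^2)$.
\end{proof}

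Let $H$ be a Hadamard matrix of order $h$, let $b\mid h$, and put $p(v)=\lceil vb/h\rceil$. Define a $10bh\times10h$ matrix $Y_b$ with block rows $(p,u)$, where $p\le b$ and $u\le h$, and block columns $v\le h$, by
\[
 (Y_b)_{(p,u),v}=\begin{cases}H_{uv}S,&p=p(v),\\H_{uv}S^+,&p\ne p(v).\end{cases}
\]
Every column of $Y_b$ has $2h$ zeros. The columns split into $b$ consecutive \emph{groups} of size $10h/b$, and all zeros of any one row lie in a single group.

\begin{lemma}\label{lem:rigid}
Let $Y$ be $Y_b$ with any number of sign rows appended. Then
\begin{equation}\label{eq:rigid}
 \|Y^\top D+D'^\top Y\|^2\ge4h\bigl(\|D\|^2+\|D'\|^2\bigr)\qquad\forall D,D'\in\mathcal Z(Y).
\end{equation}
\end{lemma}

\begin{proof}
The only possibly nonzero blocks of $D$ are blocks $D_{uv}\in\mathcal E$ in the positions $((p(v),u),v)$. Put $E_{wv}=\sum_uH_{uw}D_{uv}$, so that $\sum_{w,v}\|E_{wv}\|^2=h\|D\|^2$. Define $E'_{wv}$ from $D'$ in the same way. Block $(w,v)$ of $Y^\top D+D'^\top Y$ equals $S'^\top E_{wv}+(E'_{vw})^\top S'$, where $S'=S$ if $p(v)=p(w)$ and $S'=S^+$ otherwise. Apply Lemma~\ref{lem:block} and sum over $w$ and $v$.
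\end{proof}

\begin{theorem}\label{thm:square}
Let $h$ be the order of a Hadamard matrix and let $n=r=10h$. Then $F$ has a strict local minimizer with $F=n^{3/2}/5$.
\end{theorem}

\begin{proof}
The matrix $Y_1=H\otimes S$ has $C=-2hI$, so \eqref{eq:first} holds and $F=2h\sqrt{10h}$. By \eqref{eq:rigid}, $Q(D)\ge(4h-2h)\|D\|^2$. Apply Lemma~\ref{lem:sufficient}.
\end{proof}

\subsection{All sufficiently tall formats}

We next orthogonalize the columns of $Y_b$ and provide spare columns.

\begin{lemma}\label{lem:padding}
There is an absolute integer constant $K_1$ with the following property. Let $h\ge4$ be a power of two, $b\mid h$, $0\le t\le20h$, $4\mid m$, and $m\ge K_1bh$. Then there are an $m\times10h$ matrix $Y$, obtained by appending sign rows to $Y_b$, and a matrix $B\in\FBO(m,t)$ such that
\[
 Y^\top Y=(m-2h)I,\qquad Y^\top B=0 .
\]
\end{lemma}

\begin{proof}
Repeat the definition of $Y_b$ after adjoining twenty all-ones columns to both $S$ and $S^+$. Since the columns of $H$ are orthogonal, the resulting Gram matrix is $I_h\otimes hG_0$, where $G_0$ is an integer matrix of order $30$ with $\|G_0\|_{\max}\le10b$. By Lemma~\ref{lem:completion}, its off-diagonal part can be cancelled with $m-10bh$ sign rows when $K_1$ is large enough. Let $Y$ consist of the original $10h$ columns, and let $B$ consist of $t$ of the others.
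\end{proof}

The matrix $[Y,B]$ has residual of order $r^{3/2}$ only. To obtain more, we use the zeros of $Y$ to create a deficit in a second block of sign rows, and we concentrate that deficit on a subspace of small dimension.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,K>0$ such that the following holds whenever $4\mid n$, $r\ge K$, and $n\ge Kr$. The set $\FBO(n,r)$ is nonempty, and $F$ has a strict local minimizer $X^*\in\{-1,0,1\}^{n\times r}$ with
\[
 F(X^*+D)\ge c\,r\min\{r,\sqrt n\}\qquad
 \text{for all }D\in\mathcal Z(X^*)\text{ with }\|D\|_{\max}\le1 .
\]
In particular, the bound holds for $X^*$ and for the sign rounding of every point near $X^*$.
\end{theorem}

\begin{proof}
Take $K\ge1280$ sufficiently large in terms of $K_0$ and $K_1$. Feasibility then follows from \eqref{eq:partial}.

\emph{Parameters.} Let $h$ be the power of two with $20h\le r<40h$, and put $t=r-20h$. Let $b$ be the largest power of two with
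\[
 b\le\min\{h/16,\ n/(Kh)\}.
\]
Then $h\ge64$ and $b\ge4$. Write $n=4bN+e$ with $4\mid N$ and $0<e\le16b\le h$, and set
\[
 m=n-2bN+h=\frac{n+e}2+h,\qquad \nu=bN-\frac h2 .
\]
The integers $m$, $\nu$, and $N-h/2$ are multiples of four, and $m+2\nu=n$. Also $m\ge Kbh/2$ and $N\ge(K-1)h/4$. Hence all the matrices chosen next exist.

\emph{Construction.} Take $Y$ and $B$ from Lemma~\ref{lem:padding}. Using \eqref{eq:partial}, choose
\[
 \Gamma_1\in\FBO(N-h/2,\,10h/b),\qquad
 \Gamma_2,\dots,\Gamma_b\in\FBO(N,\,10h/b),\qquad B'\in\FBO(\nu,t).
\]
Let $g_1,\dots,g_b$ be the rows of a Hadamard matrix of order $b$, with $g_1$ all ones. Stack the matrices $g_u\otimes\Gamma_u$ to form a $\nu\times10h$ sign matrix $R$. Then
\[
 R^\top R=\bigl(bNI_b-\tfrac h2J_b\bigr)\otimes I_{10h/b}.
\]
Define
\[
 X=\begin{pmatrix}Y&-Y\\R&R\\R&R\end{pmatrix},\qquad
 B^*=\begin{pmatrix}B\\B'\\-B'\end{pmatrix},\qquad X^*=[X,B^*].
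\]
Since $B^*\in\FBO(n,t)$ and $X^\top B^*=0$, it suffices to check \eqref{eq:first} and \eqref{eq:second} for $X$.

\emph{First-order condition.} The orthogonal matrix $\Xi=\frac1{\sqrt2}\left(\begin{smallmatrix}I&I\\-I&I\end{smallmatrix}\right)$ satisfies $(Y,-Y)\Xi=(\sqrt2Y,0)$ and $(R,R)\Xi=(0,\sqrt2R)$. Hence $\Xi^\top C(X)\Xi$ is block diagonal, with blocks
\[
 C_-=2Y^\top Y-nI=-(2h-e)I,\qquad C_+=4R^\top R-nI=-eI-2h\,J_b\otimes I_{10h/b}.
\]
Each row of $X$ is therefore an eigenvector of $C(X)$, with eigenvalue $e-2h$, $-e$, or $-e-2hb$. All three are negative, which proves \eqref{eq:first}.

\emph{Second-order condition.} Let $D\in\mathcal Z(X)$. The first $m$ rows of $D\Xi$ form a matrix $(D_-,D_+)$ with $D_\pm\in\mathcal Z(Y)$, and the other rows vanish. Applying \eqref{eq:rigid} to the pairs $(D_-,D_-)$ and $(D_+,0)$ gives
\[
 \tfrac12\|X^\top D+D^\top X\|^2=\|Y^\top D_-+D_-^\top Y\|^2+2\|Y^\top D_+\|^2\ge8h\|D\|^2 .
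\]
Each row of $D_+$ is supported on one group of columns, and the principal submatrix of $J_b\otimes I_{10h/b}$ on a group is the identity. Thus
\begin{equation}\label{eq:group}
 \langle J_b\otimes I_{10h/b},D_+^\top D_+\rangle=\|D_+\|^2 ,
\end{equation}
and so
\[
 \langle C(X),D^\top D\rangle=-(2h-e)\|D_-\|^2-(2h+e)\|D_+\|^2\ge-3h\|D\|^2 .
\]
Hence $Q(D)\ge5h\|D\|^2$, and $X^*$ is a strict local minimizer.

\emph{Size of the residual.} Let $\Theta=\Xi\Diag(0,\,b^{-1}J_b\otimes I_{10h/b})\,\Xi^\top$, an orthogonal projection of rank $10h/b$. The formula for $C_+$ gives $\langle\Theta,C(X)\rangle\le-20h^2$. Let $D\in\mathcal Z(X)$ satisfy $\|D\|_{\max}\le1$. The first $m$ rows of $X\Theta$ vanish, so $\langle\Theta,X^\top D\rangle=0$. Since $X$ has $40h^2$ zeros, \eqref{eq:group} gives $\langle\Theta,D^\top D\rangle\le40h^2/b\le10h^2$. Therefore
\[
 F([X+D,B^*])\ge F(X+D)\ge\frac{|\langle\Theta,C(X+D)\rangle|}{\|\Theta\|}
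 \ge\frac{10h^2}{\sqrt{10h/b}}=\sqrt{10h^3b}.
\]
The claim follows from $b>\frac12\min\{h/16,n/(Kh)\}$ and $h>r/40$.
\end{proof}

For fixed $r\ge40$ and large $n$, infeasible local minimizers are also far more numerous than feasible points.

\begin{corollary}\label{cor:count}
Fix $r\ge40$. There is $c_r>0$ such that, for all large multiples $n$ of four, $F$ has at least $c_r\,n^{r^2/40}\,|\FBO(n,r)|$ infeasible strict local minimizers.
\end{corollary}

\begin{proof}
Let $h$ be the power of two with $10h\le r<20h$. Take $[Y,B]$ from Lemma~\ref{lem:padding} with $b=h$, $t=r-10h$, and a fixed $m$. Exactly $10h^2>r^2/40$ of its rows contain zeros. Append any matrix from $\FBO(n-m,r)$. The first $10h$ columns then have residual matrix $-2hI$, so Lemmas~\ref{lem:sufficient} and~\ref{lem:rigid} give a strict local minimizer. Interleaving the rows that contain zeros with the other rows yields $\binom n{10h^2}|\FBO(n-m,r)|$ distinct examples. By \cite[Theorem~2]{dLL}, for fixed $r$ and $4\mid n$, the number $|\FBO(n,r)|$ is asymptotic to a positive constant times $2^{nr}n^{-r(r-1)/4}$. Hence $|\FBO(n-m,r)|/|\FBO(n,r)|\to2^{-mr}$.
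\end{proof}

\section{Consequences for Penalty Methods}

\subsection{Penalty continuation and SPBO}

We recall the method of \cite{LX}. Let $P_{\mu,\delta}=f+\mu\phi_\delta(F)$, where $\phi_\delta(s)=s^2/(2\delta)$ for $s\le\delta$ and $\phi_\delta(s)=s-\delta/2$ otherwise. The parameters $\mu_k$ are nondecreasing and the parameters $\delta_k$ are decreasing. Starting at $X^k$, stage $k$ applies projected-gradient steps to $P_{\mu_k,\delta_k}$ until it reaches a point $X^{k+1}$ with
\[
 \bigl\|X^{k+1}-\Pi_\Omega\bigl(X^{k+1}-\nabla P_{\mu_k,\delta_k}(X^{k+1})\bigr)\bigr\|\le\varepsilon_k ,
\]
where $\Pi_\Omega$ is the projection onto the box. The method stops if $F(X^{k+1})<1$. We consider the fixed-step version analysed in \cite{LX}, whose step size is the reciprocal of a Lipschitz constant of $\nabla P_{\mu_k,\delta_k}$ on $\Omega$.

\begin{theorem}\label{thm:spbo}
Let $X^*$ be a strict local minimizer of $F$ with $F(X^*)>1$, such as any of those in Section~4.
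\begin{enumerate}
\item[i.] For every continuous $f$ and all large $\mu$, the function $P_\mu$ has a local minimizer $X_\mu$, with $X_\mu\to X^*$ as $\mu\to\infty$.
\item[ii.] There is $\tau>0$ with the following property. Let $f(X)=\|X-Z\|^2$, $\delta_0\le1$, and
\[
 \max\{\|Z-X^*\|,\varepsilon_0\}\le\mu_0\le\tau .
\]
Then, for every $X^0\in\Omega$ and every nondecreasing sequence $(\mu_k)$, fixed-step SPBO satisfies $F(X^k)\ge F(X^*)$ for all $k\ge1$. In particular, it never stops.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\varrho>0$ such that $X^*$ is the unique minimizer of $F$ on $\mathcal N=\{X\in\Omega:\|X-X^*\|\le\varrho\}$. By compactness, there is $\gamma>0$ with $F\ge F(X^*)+\gamma$ on the set $\mathcal S=\{X\in\Omega:\|X-X^*\|=\varrho\}$. Minimizers of $F+f/\mu$ over $\mathcal N$ converge to $X^*$ as $\mu\to\infty$, which proves (i).

For (ii), write $\nabla P_{\mu_0,\delta_0}(X^1)=2(X^1-X^*)+G$. The gradient of $\phi_\delta(F)$ has norm at most $2\sqrt{nr}$ on $\Omega$, so $\|G\|\le2\mu_0(1+\sqrt{nr})$. Entrywise, $X^*$ lies between $X^1$ and $\Pi_\Omega(2X^*-X^1)$. Since $\Pi_\Omega$ is nonexpansive,
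\[
 \|X^1-X^*\|\le\|X^1-\Pi_\Omega(2X^*-X^1)\|\le\varepsilon_0+\|G\|\le(3+2\sqrt{nr})\mu_0 .
\]
Put $\psi_k=F+f/\mu_k$. We have $f(X^1)\le(4+2\sqrt{nr})^2\mu_0^2$. Hence, for small $\tau$, the point $X^1$ lies in $\mathcal N\setminus\mathcal S$ and $\psi_0(X^1)<F(X^*)+\gamma$.

Since $f\ge0$, we have $F\le\psi_{k+1}\le\psi_k$. On $\mathcal N$ we have $F>\delta_k$, so $P_{\mu_k,\delta_k}=\mu_k\psi_k-\mu_k\delta_k/2$ there. By the descent lemma, the value of $P_{\mu_k,\delta_k}$ anywhere on the segment of a step is at most its value at the start of that step. Suppose that the polygonal path through the iterates after $X^1$ first meets $\mathcal S$ at a point $X'$, during stage $k$. Then
\[
 F(X')\le\psi_k(X')\le\psi_0(X^1)<F(X^*)+\gamma ,
\]
a contradiction. All these iterates therefore remain in $\mathcal N$.
\end{proof}

\subsection{Reweighting the diagonal}

Increasing $\mu$ does not remove the local minimizers of Section~4. For tall matrices, however, the worst case can be improved by changing the norm of the residual.

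\begin{theorem}\label{thm:weight}
\leavevmode
\begin{enumerate}
\item[i.] If $0<\lambda\le r^{-1/2}$, every local minimizer of $F_\lambda$ satisfies $F\le\sqrt5\,r^{3/2}$.
\item[ii.] There are absolute constants $c,K>0$ such that, if $4\mid n$, $r\ge K$, and $n\ge Kr$, then for every $\lambda>0$ some local minimizer of $F_\lambda$ satisfies $F\ge c\,r^{3/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (i) here and (ii) in Appendix~\ref{app:weights}. Lemma~\ref{lem:kernel} gives $a_j\le r$ for all $j$. Let $M=X^\top XV_\lambda$. The argument for \eqref{eq:dominance}, with $R=XV_\lambda$, gives
\[
 |M_{kj}|\le-M_{jj}=\lambda a_j(n-a_j)-\|W_{\cdot j}\|^2\le\lambda nr-\|W_{\cdot j}\|^2 .
\]
In particular $\|W\|^2\le\lambda nr^2$, which is at most $4r^3$ if $n\le4r$.

Now let $n>4r$. Take $k\ne j$, labelled so that $\|W_{\cdot k}\|\le\|W_{\cdot j}\|$. Since
\[
 M_{kj}=(n-a_k-\lambda a_j)W_{kj}+\langle W_{\cdot k},W_{\cdot j}\rangle ,
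\]
we obtain $(n-2r)|W_{kj}|\le\lambda nr$. Hence $|W_{kj}|\le2\lambda r\le2\sqrt r$, and again $\|W\|^2\le4r^3$. In both cases, $F^2=\|W\|^2+\|a\|^2\le5r^3$.
\end{proof}

\begin{remark}
In the projection experiments of \cite[Table~1]{LX} with $r=64$, the mean rounded residual of SPBO stays between $141$ and $159$ as $n$ grows from $500$ to $8000$. This agrees with the independence of $n$ in Theorem~\ref{thm:upper}, although we have not checked its hypotheses for those runs. The reported values are about $0.3r^{3/2}$, well below the worst case.
\end{remark}

\section{Conclusion}

For $4\mid n$ and for $r$ and $n/r$ above an absolute constant, the largest residual at a local minimizer of $F$ has order $r\min\{r,\sqrt n\}$. The same holds for the exact penalty model when $\nabla f$ is Lipschitz and $\mu$ is sufficiently large. Thus, strengthening the stationarity guarantee of SPBO to local optimality would give a residual bound independent of $n$, but it would still miss the rounding certificate by a factor of this order. For the residual alone, reweighting the diagonal lowers the worst case to order $r^{3/2}$ and no further.

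In the range $r\le n<Kr$, we have proved sharpness only for the square formats of Theorem~\ref{thm:square}. We have not determined the exact leading constant, the residual reached on random instances, or whether some other convex function of $C(X)$ can improve on $r^{3/2}$.

\appendix
\section{Local Minimizers for Every Diagonal Weight}\label{app:weights}

\begin{proof}[Proof of Theorem~\ref{thm:weight}(ii)]
Let $\Lambda$ be the adjacency matrix of any matching on $\{1,\dots,r\}$, and let $w\le r$ be a positive multiple of four. Apply Lemma~\ref{lem:completion} with $\kappa=2$ and $h=r$, and then delete and reorder columns. This gives an absolute constant $K_2$ such that
\begin{equation}\label{eq:matching}
 \text{$NI+w\Lambda$ is the Gram matrix of an $N\times r$ sign matrix if $4\mid N$ and $N\ge K_2r$.}
\end{equation}
We take $K$ sufficiently large and distinguish three cases.

\emph{Case 1: $\lambda\le1$.} Let $h$ be the power of two with $10h\le r<20h$. Take $[Y,B]$ from Lemma~\ref{lem:padding} with $b=1$, $m=n$, and $t=r-10h$. Then $V_\lambda(Y)=-2\lambda hI$, so Lemmas~\ref{lem:sufficient} and~\ref{lem:rigid} show that $[Y,B]$ is a local minimizer of $F_\lambda$. Its residual is $F=2h\sqrt{10h}$.

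\emph{Case 2: $1<\lambda\le r/320$.} Choose powers of two $d$ and $h$ with $4\lambda\le d<8\lambda$ and $5hd<r\le10hd$. Then $d\ge8$ and $h\ge4$. Take $Y$ from Lemma~\ref{lem:padding} with $b=1$ and $m=(K_1+12K_0)h$, and take $\Gamma\in\FBO(m-2h,10h)$. Let $g_1,\dots,g_d$ be the rows of a Hadamard matrix of order $d$, with $g_1$ all ones.

Stack $g_1\otimes Y$ and $g_2\otimes\Gamma,\dots,g_d\otimes\Gamma$. The result has orthogonal columns, and its number of rows is $O(r)$ and divisible by four. Keep its first $r$ columns. In the first $m$ rows, each column of $Y$ now occurs between $d/2$ and $d$ times. For each column of $Y$, pair up its first $d/2$ occurrences. This defines a matching $\Lambda$ that covers $5hd\ge r/2$ columns. Put $w=4\lfloor\lambda h/4\rfloor$, so that $r/160\le\lambda h/2\le w\le\lambda h\le r$. Append sign rows from \eqref{eq:matching} to obtain an $n\times r$ matrix $X$ with
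\[
 V_\lambda(X)=w\Lambda-2\lambda hI .
\]
Matched columns have the same zeros and $w<2\lambda h$, so \eqref{eq:first} holds.

Let $D\in\mathcal Z(X)$. Select one occurrence of each column of $Y$, uniformly and independently. The selected columns of $D$, restricted to the first $m$ rows, form a matrix $D'\in\mathcal Z(Y)$. Moreover, $Y^\top D'+D'^\top Y$ is a principal submatrix of $X^\top D+D^\top X$, and the latter has zero diagonal. By \eqref{eq:rigid},
\[
 \frac{8h}d\|D\|^2\le8h\,\mathbb E\|D'\|^2\le\mathbb E\|Y^\top D'+D'^\top Y\|^2\le\frac4{d^2}\|X^\top D+D^\top X\|^2 .
\]
The spectral norm of $V_\lambda(X)$ is at most $3\lambda h\le3hd/4$, so $Q(D)\ge\frac14hd\|D\|^2$. Hence $X$ is a local minimizer of $F_\lambda$, and $F(X)\ge w\sqrt{r/2}$.

\emph{Case 3: $\lambda>r/320$.} Let $\Lambda$ have $\lfloor r/2\rfloor$ edges, and put $w=4\lfloor c_0r\rfloor$ for a small absolute constant $c_0>0$. By \eqref{eq:matching}, some $n\times r$ sign matrix $B$ has $C(B)=w\Lambda$. Let $X$ minimize $F_\lambda$ over the points of $\Omega$ that satisfy
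\begin{equation}\label{eq:region}
 \ell_j:=\|X_{\cdot j}-B_{\cdot j}\|_1\le\tfrac12,\qquad j=1,\dots,r .
\end{equation}
We show that none of these constraints is active. Put $\ell=\sum_j\ell_j$. We have $a_j(X)\ge\ell_j$ and $|W(X)_{jk}-W(B)_{jk}|\le\ell_j+\ell_k$. Since $F_\lambda(X)\le F_\lambda(B)$,
\[
 \lambda\ell^2/r\le\lambda\|a(X)\|^2\le\|W(B)\|^2-\|W(X)\|^2\le2\langle W(B),W(B)-W(X)\rangle\le4w\ell .
\]
Thus $\ell\le1280w$. Now let $X'$ be obtained from $X$ by resetting column $j$ to $B_{\cdot j}$. Put $z=W(X)_{\cdot j}$ and $z'=W(X')_{\cdot j}$, so that $\|z'\|_1\le w+\ell$ and $\|z'-z\|_\infty\le\ell_j$. Since $F_\lambda(X)\le F_\lambda(X')$,
\[
 \lambda\ell_j^2\le2\bigl(\|z'\|^2-\|z\|^2\bigr)\le4\langle z',z'-z\rangle\le4(w+\ell)\ell_j .
\]
Hence $\ell_j\le5124\,w/\lambda<1/2$ when $c_0$ is small enough. So no constraint in \eqref{eq:region} is active, and $X$ is a local minimizer of $F_\lambda$ over $\Omega$. Every matched entry of $W(X)$ is at least $w-1$, so $F(X)\ge(w-1)\sqrt{r-1}$.
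\end{proof}

\begin{thebibliography}{99}
\bibitem{BeckF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3:1--8, 1981.
\bibitem{BenF} J.~J. Benedetto and M.~Fickus. Finite normalized tight frames. \emph{Adv. Comput. Math.}, 18:357--385, 2003.
\bibitem{CR} C.~J. Colbourn and A.~Rosa. \emph{Triple Systems}. Oxford University Press, 1999.
\bibitem{Craigen} R.~Craigen. The craft of weaving matrices. \emph{Congr. Numer.}, 92:9--28, 1993.
\bibitem{dLG} W.~de Launey and D.~M. Gordon. A comment on the Hadamard conjecture. \emph{J. Combin. Theory Ser. A}, 95:180--184, 2001.
\bibitem{dLL} W.~de Launey and D.~A. Levin. A Fourier-analytic approach to counting partial Hadamard matrices. arXiv:1003.4003, 2010.
\bibitem{FMT} M.~Fickus, D.~G. Mixon, and J.~C. Tremain. Steiner equiangular tight frames. \emph{Linear Algebra Appl.}, 436:1014--1027, 2012.
\bibitem{GS} S.~W. Graham and I.~E. Shparlinski. On RSA moduli with almost half of the bits prescribed. \emph{Discrete Appl. Math.}, 156:3150--3154, 2008.
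\bibitem{LX} R.~Lv and L.~Xiao. Error bounds and a smoothing penalty method for binary orthogonal optimization. arXiv:2610.14416, 2026.
\bibitem{XQP} L.~Xiao, Y.~Qian, and S.~Pan. A relaxation method for binary optimizations on constrained Stiefel manifold. See also the account in \cite[Section~1.1]{LX}.
\bibitem{Young} C.~Young. An asymptotic form of the Hadamard conjecture. arXiv:2612.12372, 2026.
\bibitem{Zhang} R.~Y. Zhang. Nonnegative low-rank matrix recovery can have spurious local minima. arXiv:2505.03717, 2025.
\end{thebibliography}

\end{document}
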